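# Dimension-Free Error Bounds for Monotone Linear Complementarity Problems with a Gaussian Right-Hand Side and Their Application to Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear complementarity problems whose $n\times n$ matrix $M$ is positive semidefinite and whose vector $q$ carries independent Gaussian noise of variance $\sigma^2$. The matrix may be dense, nonsymmetric and singular. We bound the distance to the solution by the residual, in expectation over $q$ and simultaneously for all approximate solutions. The constants depend neither on $n$ nor on any condition number. On a box with sides at most $D$, a backward error $\eta$ per component implies a root-mean-square error $\eta^{1/3-o(1)}$. On the nonnegative orthant, for points of bounded root-mean-square size, a residual $\eta$ per component implies a mean absolute error $O(1/\sqrt{\ln(1/\eta)})$. The exponent $1/3$ and the logarithmic rate are sharp. The constant for the box is exponential in $(\|M\|D/\sigma)^2$, which is unavoidable. Consequently, for data of bounded size per component, He's projection and contraction method reaches a prescribed average error in a number of iterations independent of $n$. A version for nonlinear monotone maps on randomly shifted boxes is also proved.

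**Key Words.** Linear complementarity problem, Error bound, Projection and contraction, Smoothed analysis, Convex quadratic programming.

## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, symmetric or not, and let $q\in R^n$. We consider the projection equation

$$u=P_\Omega[u-(Mu+q)]. \tag{1}$$

For $\Omega=R^n_+$ this is the linear complementarity problem

$$\text{(LCP)}\qquad u\ge0,\qquad Mu+q\ge0,\qquad u^T(Mu+q)=0. \tag{2}$$

For a bounded box $\Omega$ it includes two-sided obstacle problems.

He [8] proposed a projection and contraction method (Algorithm PC) for (1). He proved that the distance of its iterates to the solution set decreases to zero, and that a point accepted by its stopping test is close to a solution for a nearby $q$. These results do not say how fast the distance decreases, or how large it is at termination. In his experiments, with box constraints and random $q$, the highest accuracy took between 110 and 175 iterations while $n$ grew from 100 to 6400. This raises a question: is independence of the dimension a property of his particular matrix, or can randomness in $q$ produce it for every matrix?

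The known error bounds for (1) [11], [12], [16], and the linear rates derived from such bounds [3], [17], contain instance-dependent constants which can be arbitrarily bad. Dimension-free rates are known for gap functions [14], but a small gap does not locate the solution. Even for unconstrained convex quadratics, a method that stays in the span of its gradients may need a number of steps proportional to $n$ to reduce the distance by a fixed factor [15, Theorem 2.1.7].

Our aim is to show that Gaussian noise in $q$ removes this obstacle when the error is averaged over the components. Suppose that

$$\|M\|\le L,\qquad q\sim N(\bar q,\sigma^2I), \tag{3}$$

where $L,\sigma>0$ and $\bar q$ is arbitrary. Let $u^*$ be the solution for the realized $q$. For a box with sides at most $D$ we prove

$$E\sup\Big\{\tfrac1n\|u-u^*\|^2 \;\Big|\; u\text{ solves (1) for some } q-r,\ \|r\|\le\eta\sqrt n\Big\}\le\eta^{2/3-o(1)} \tag{4}$$

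as $\eta\to0$, where the $o(1)$ depends only on $L,D,\sigma$. For (2), among points of norm at most $R\sqrt n$, we prove a corresponding bound of order $1/\sqrt{\ln(1/\eta)}$ for $\|u-u^*\|_1/n$. Since the supremum is inside the expectation, these bounds apply to the output of any algorithm.

Section 2 collects facts about He's measure function. Sections 3 and 4 prove a one-sided estimate for randomly shifted boxes, and Section 5 derives the error bounds from it. Section 6 gives convergence rates, and Section 7 treats convex quadratic programming. Section 8 shows sharpness, and Section 9 compares the results with other probabilistic analyses.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the vector of ones, $x_+=\max(x,0)$ and $x^-=\max(-x,0)$. A box is a product of closed intervals, possibly unbounded.

## 2. Measure Functions and Uniqueness

Let $F:R^n\to R^n$ be continuous and monotone, let $w(u)=F(u)+q$, and let $\Omega$ be closed and convex. A point $u^*\in\Omega$ is a *solution for $w$ on $\Omega$* if

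$$w(u^*)^T(v-u^*)\ge0\qquad\text{for all }v\in\Omega. \tag{5}$$

For $F(u)=Mu$ this is equivalent to (1). A solution exists if $\Omega$ is nonempty and compact. For $t>0$ and $u\in\Omega$ put

$$e_t(u)=u-P_\Omega[u-w(u)/t],\qquad \varphi_t(u)=e_t(u)^Tw(u). \tag{6}$$

Thus $\varphi_t$ is the scaled measure function of [8, Section 7] with $G=tI$.

**Lemma 1.** *Let $u\in\Omega$.*

(i) $\varphi_t(u)\ge t\|e_t(u)\|^2$.

(ii) $\varphi_t(u)\ge\max_{v\in\Omega}\{w(u)^T(u-v)-\frac t2\|u-v\|^2\}$.

(iii) *If $u$ is a solution for $w-r$, then $\varphi_t(u)\le\|r\|^2/t$.*

(iv) *If $\Omega$ is a box and $t\le\gamma$, then $t\varphi_t(u)\le\gamma\varphi_\gamma(u)$.*

*Proof.* Part (i) is the projection inequality, as in [8, Lemma 1]. The maximum in (ii), which is Fukushima's gap function [7], is attained at $v=u-e_t(u)$. In (iii), the same $v$ in (5) gives $\varphi_t\le r^Te_t\le\|r\|\sqrt{\varphi_t/t}$. For (iv), write $t\varphi_t=\sum_i|w_i|\min(|w_i|,ta_i)$, where $a_i$ is the distance from $u_i$ to the end of its interval in the direction $-w_i$. □

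**Lemma 2.** *Let $\Omega$ be fixed and $q\sim N(\bar q,\sigma^2I)$.*

(i) *Almost surely there is at most one solution.*

(ii) *If $\Omega$ is a box whose $i$th interval has positive length and upper end $h_i<\infty$, then, for $x\ge0$,*

$$\Pr\{u^*\text{ exists},\ u_i^*=h_i,\ |w_i(u^*)|\le x\}\le \frac{x}{\sigma\sqrt{2\pi}}.$$

*Proof.* Solutions $u,u'$ belonging to $q,q'$ satisfy $(q-q')^T(u-u')\le0$. Fix all components of $q$ except $q_i$. The open intervals $(\inf u_i,\sup u_i)$, formed over the solution sets, are disjoint for different $q_i$. Hence only countably many are nonempty, and Fubini's theorem gives (i).

A solution with $u_i=h_i$ remains a solution when $q_i$ is decreased, and $|w_i|$ grows by the same amount. So two values of $q_i$ with unique solutions which both lie in the event in (ii) differ by at most $x$. The density of $q_i$ is at most $1/(\sigma\sqrt{2\pi})$. □

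Part (i) is classical [21], and part (ii) is an isolation argument of the kind used in [6].

## 3. A Random Force and a Test Point

By Lemma 1(ii), every point $v\in\Omega$ supplies a lower bound for $\varphi_t$. We construct a useful one by applying a random force $p$ to the solution.

Let $C$ be a nonempty compact convex set and $\hat u$ a solution for $w$ on $C$. Let $u^p$ be the unique solution on $C$ for the strongly monotone map $w(u)+t(u-\hat u)-p$, and put

$$y=u^p-\hat u. \tag{7}$$

Adding the two variational inequalities gives

$$p^Ty\ge t\|y\|^2\ge0. \tag{8}$$

**Lemma 3.** *Let $C$ lie in a ball of radius $\rho\sqrt n$, $\rho>0$. Let $q\sim N(\bar q,\sigma^2I)$ and $p\sim N(0,a^2I)$ be independent. Then*

$$E\,p^Ty\le 2a^2\rho n/\sigma .$$

*Proof.* Let $\mathcal N_a$ denote the density of $N(0,a^2I)$, and let $U(z)$ be the solution on $C$ for $F(u)+tu+z$. With $z=q-t\hat u-p$ we have $u^p=U(z)$ and

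$$p-ty=q-z-tU(z).$$

By (8), $\|p\|^2-\|p-ty\|^2\ge t\,p^Ty$. Therefore, for fixed $q$,

$$E_p\exp\frac{t\,p^Ty}{2a^2}\le\int\mathcal N_a(p-ty)\,dp=\int\mathcal N_a(q-z-tU(z))\,dz.$$

The map $U$ does not depend on $q$. Averaging over $q$, with $\sigma_1^2=\sigma^2+a^2$, gives

$$E\exp\frac{t\,p^Ty}{2a^2}\le\int\mathcal N_{\sigma_1}(z+tU(z)-\bar q)\,dz. \tag{9}$$

Let $c$ be the centre of the ball. Put $x=z+tc-\bar q$ and $x'=t(U(z)-c)$, so that $\|x'\|\le t\rho\sqrt n$. For $\lambda>0$,

$$\|x+x'\|^2\ge\frac{\|x\|^2}{1+\lambda}-\frac{\|x'\|^2}{\lambda}.$$

So the integral in (9) is at most $(1+\lambda)^{n/2}\exp(t^2\rho^2n/(2\lambda\sigma_1^2))$. For $\lambda=t\rho/\sigma_1$ this is at most $\exp(t\rho n/\sigma)$. Jensen's inequality completes the proof. □

This proof combines Minty's parametrization of a monotone graph [13] with an estimate of the type known for the Wills functional [19].

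Now let $K$ be closed and convex, let $C=\Omega\cap K$ be compact, and let $u^*\in K$ be a solution on $\Omega$. Take $\hat u=u^*$, write $w^*=w(u^*)$, and define

$$\Omega^{\rm out}=u^*+2(\Omega-u^*),\qquad \Omega^{\rm in}=u^*+\tfrac12(\Omega-u^*).$$

**Lemma 4.** *The point $v=u^*+y/2$ lies in $\Omega^{\rm in}$. For every $u=u^*+d\in\Omega^{\rm out}\cap K$,*

$$w(u)^T(u-v)-\tfrac t2\|u-v\|^2+\tfrac t2\|d\|^2\ \ge\ \tfrac12d^Tw^*+\tfrac12p^Td-p^Ty. \tag{10}$$

*Proof.* The first claim holds because $u^p\in\Omega$. Since $u-v=\frac12(u-u^*)+\frac12(u-u^p)$, monotonicity gives

$$w(u)^T(u-v)\ge\tfrac12d^Tw^*+\tfrac12w(u^p)^T(d-y).$$

Put $p'=p-ty$ and $\nu=w(u^p)-p'$. The point $u^*+d/2$ lies in $C$, so $\nu^T(d/2-y)\ge0$. Moreover $w(u^p)^Ty\ge y^Tw^*\ge0$. Hence

$$\nu^T(d-y)\ge\nu^Ty\ge-y^Tp',$$

and so $w(u^p)^T(d-y)\ge d^Tp'-2y^Tp'$. Consequently,

$$w(u)^T(u-v)\ge\tfrac12d^Tw^*+\tfrac12p^Td-p^Ty-\tfrac t2y^Td+t\|y\|^2.$$

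The other two terms on the left of (10) sum to $\frac t2y^Td-\frac t8\|y\|^2$, and (10) follows. □

## 4. A One-Sided Error Bound

Lemmas 3 and 4 control a random *linear* function of the error $d$. We now show that, when the faces of the box are random, a *quadratic* function of $d$ is dominated by such a linear function. We work one component at a time, as in the proof of the contraction principle for Rademacher averages [10, Theorem 4.12].

Let $D>0$ and $0<H\le\infty$. Put $D'=\min(H,D)$ and $I(\beta)=[-\beta,H-\beta]\cap R$. Let $X\subset R^n$ be compact with $0\in X$, and let $A:X\to R$ be continuous. Let $c$ be continuous on $X\times R$, with $c(d,v)\to-\infty$ uniformly as $|v|\to\infty$. For a closed interval $I$ put $c(d,I)=\max_{v\in I}c(d,v)$. Fix an index $i$.

**Lemma 5.** *Let $\beta$ have a density $f$ on $(0,H)$ with $0<m\le f\le\kappa m$ on $(0,D')$. Let $\varepsilon$ be an independent uniform sign, $\mu>0$, and $s=8\kappa D\mu$. Then*

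$$\begin{aligned}&E\max_{d\in X,\ d_i\in I(\beta)}\big\{A(d)+\mu1_{\{\beta\le D\}}(d_i^-)^2-c(d,I(\beta))\big\}\\&\qquad\le E\max_{d\in X,\ d_i\in2I(\beta)}\big\{A(d)+s\varepsilon d_i-c(d,\tfrac12I(\beta))\big\}.\end{aligned} \tag{11}$$

*Proof.* Choose measurably a maximizer $d(\beta)$ on the left, and put

$$x(\beta)=d_i(\beta),\qquad A_0(\beta)=A(d(\beta))-c(d(\beta),I(\beta)).$$

Let $x_0$ be a median of $x$ for Lebesgue measure on $(0,D')$, and let $V=\int_0^{D'}|x-x_0|$. On $(0,D')$ define $\psi=\frac m2\operatorname{sign}(x-x_0)$, except that on $\{x=x_0\}$ we give $\psi$ a constant value in $[-m/2,m/2]$ for which $\int\psi=0$. Put $\psi=0$ elsewhere. Then $\int x\psi=mV/2$.

Feasibility gives $x^-(\beta)\le\beta$, so $x_0^-\le D'$ and

$$|x(\beta)-x_0|\ge|x^-(\beta)-x_0^-|\ge x_0^--\beta.$$

Integration over $(0,x_0^-)$ gives $(x_0^-)^2\le2V$. Also $(x^-)^2\le(x_0^-)^2+2D'|x-x_0|$ on $(0,D')$. Therefore

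$$\mu\int_0^{D'}(x^-)^2f\le4\mu\kappa mD'V\le s\int x\psi. \tag{12}$$

For $\varepsilon=\pm1$ and $\beta<D'$ define $\alpha=\alpha_\varepsilon(\beta)\in(0,D')$ by

$$\int_0^\alpha f=\int_0^\beta(f+\varepsilon\psi),$$

and let $\alpha=\beta$ for $\beta\ge D'$. This map carries the probability density $f+\varepsilon\psi$ to $f$. For $\beta<D'$,

$$m|\alpha-\beta|\le\Big|\int_0^\beta\psi\Big|\le\frac m2\min(\beta,D'-\beta).$$

It follows that $\frac12I(\alpha)\subset I(\beta)\subset2I(\alpha)$ for every $\beta$.

Let $S(\beta,\varepsilon)$ be the maximum on the right of (11). By these inclusions, $d(\beta)$ is admissible for $S(\alpha,\varepsilon)$, and

$$S(\alpha_\varepsilon(\beta),\varepsilon)\ge A_0(\beta)+s\varepsilon x(\beta).$$

Hence

$$ES\ge\frac12\sum_{\varepsilon=\pm1}\int(A_0+s\varepsilon x)(f+\varepsilon\psi)=\int A_0f+s\int x\psi.$$

Together with (12), this proves (11). □

We apply the lemma to the random box

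$$\Omega=\prod_i\Omega_i,\qquad\Omega_i=[l_i+\zeta_i,\ h_i+\zeta_i], \tag{13}$$

with finite $l_i$, in either of two cases:

(a) $0<h_i-l_i\le D$ for all $i$. We put $K=R^n$ and $\rho=D/2$.

(b) $h_i=\infty$ for all $i$. Here $D>0$ is arbitrary, and $K$ is a fixed closed ball of radius $\rho\sqrt n$.

In both cases $\Omega\cap K$ lies in a ball of radius $\rho\sqrt n$.

**Assumption R.** The variables $q\sim N(\bar q,\sigma^2I)$ and $\zeta_1,\dots,\zeta_n$ are independent, and $\zeta_i$ has a positive continuous density $f_i$. There are $\kappa\ge1$ and $\delta\ge0$ such that, for each $i$, with probability at least $1-\delta$,

$$\max f_i\le\kappa\min f_i\quad\text{on }[\zeta_i-D,\zeta_i+D]. \tag{14}$$

If a solution $u^*\in K$ exists, define

$$\Delta(u)=\sum_{i:\ u_i^*-l_i-\zeta_i\le D}(u_i^*-u_i)_+^2,$$

$$Y=\max_{u\in\Omega\cap K}\big\{\mu\Delta(u)-\varphi_t(u)-\tfrac t2\|u-u^*\|^2\big\}\ge0. \tag{15}$$

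Otherwise put $Y=0$.

**Theorem 1.** *Under Assumption R, in case* (a) *or* (b), *for all $t,\mu>0$,*

$$EY\le n\mu D^2\Big[(805\kappa^2\rho+D)\frac\mu\sigma+\delta\Big]. \tag{16}$$

*Proof.* *Step 1: conditioning.* For $B\subset\{1,\dots,n\}$, replace the intervals $\Omega_i$, $i\in B$, by $R$. By Lemma 2(i), almost surely each of the resulting problems has at most one solution $u^B$. This solution depends only on $q$ and $(\zeta_j)_{j\notin B}$.

Consider the event that $u^*\in K$ exists and that $B=\{i\mid u_i^*\in\operatorname{int}\Omega_i\}$. Up to a null set, it is the intersection of the following two events:

- $u^B$ exists, lies in $K$, and has $u_j^B\in\partial\Omega_j$ for all $j\notin B$;
- $u_i^B\in\operatorname{int}\Omega_i$ for all $i\in B$.

On this event $u^*=u^B$. Condition on it, on $q$, and on $(\zeta_j)_{j\notin B}$. Then $u^*$ is fixed, and the distances

$$\beta_i=u_i^*-l_i-\zeta_i,\qquad i\in B,$$

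are independent, with densities proportional to $f_i(u_i^*-l_i-\beta)$ on $(0,h_i-l_i)$.

Let $J$ be the set of $i\in B$ for which this density varies by a factor at most $\kappa$ on $(0,\min(h_i-l_i,D))$. Let $N$ be the set of $i$ for which $u_i^*$ is the upper end of $\Omega_i$. It is empty in case (b). Both sets are fixed by the conditioning.

If $i\in B\setminus J$ and $\beta_i\le D$, then (14) fails for $i$. Each such index contributes at most $D^2$ to $\Delta$, so together they contribute at most $n\mu D^2\delta$ to $EY$.

*Step 2: comparison.* Put $d=u-u^*$, $I_i=\Omega_i-u_i^*$, and

$$c_i(d,v)=w_i(u^*+d)(d_i-v)-\tfrac t2(d_i-v)^2+\tfrac t2d_i^2 .$$

By Lemma 1(ii), $\varphi_t(u)+\frac t2\|d\|^2\ge\sum_ic_i(d,I_i)$. An index for which $u_i^*$ is the lower end of $\Omega_i$ contributes nothing to $\Delta$. An index in $N$ contributes at most $D|d_i|$. It remains to estimate

$$Y_0=\max_{u\in\Omega\cap K}\Big\{\mu\sum_{i\in J}1_{\{\beta_i\le D\}}(d_i^-)^2+\mu D\sum_{i\in N}|d_i|-\sum_ic_i(d,I_i)\Big\}.$$

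Apply Lemma 5 successively to each $i\in J$, with $H=h_i-l_i$, holding the other $\beta_j$ and the signs already introduced fixed. At each step $A$ collects all the other terms. The set $X$ is defined by $u^*+d\in K$, by $|d_i|\le2H$, and by the current constraints on the other components. It is compact and contains $0$.

For $i\notin J$, doubling the feasible interval and halving the interval in $c_i$ can only increase the maximum. So the conditional expectation of $Y_0$ is at most that of

$$\max_{u\in\Omega^{\rm out}\cap K}\Big\{s\sum_{i\in J}\varepsilon_id_i+\mu D\sum_{i\in N}|d_i|-\sum_ic_i(d,\tfrac12I_i)\Big\}, \tag{17}$$

where the signs $\varepsilon_i$ are independent of $(q,\zeta)$.

*Step 3: the random force.* Let $p\sim N(0,a^2I)$ be independent of $(q,\zeta)$, with $a=s\sqrt{2\pi}$, and realize $\varepsilon_i$ as $\operatorname{sign}p_i$. Given $q$, $\zeta$ and $(\varepsilon_i)_{i\in J}$, the mean of $p_i/2$ is $s\varepsilon_i$ for $i\in J$ and $0$ otherwise. By Jensen's inequality, replacing the first term of (17) by $\frac12p^Td$ does not decrease the expectation.

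By Lemma 4, the resulting maximum is at most

$$p^Ty+\max_{u\in\Omega^{\rm out}\cap K}\Big\{\mu D\sum_{i\in N}|d_i|-\tfrac12d^Tw^*\Big\}\le p^Ty+D\sum_{i\in N}(2\mu D-|w_i^*|)_+ .$$

Here we used that $d^Tw^*=\sum_i|d_i||w_i^*|$ on $\Omega^{\rm out}$, and that $|d_i|\le2D$ for $i\in N$.

Now remove the conditioning of Step 1 and condition on $\zeta$ alone. If $C=\Omega\cap K$ is empty, then $Y=0$. Otherwise $\hat u=u^*$ almost surely on the event that $u^*\in K$ exists, and $p^Ty\ge0$ off that event by (8). So Lemma 3 bounds the contribution of $p^Ty$ by

$$2a^2\rho n/\sigma=256\pi\kappa^2D^2\mu^2\rho n/\sigma .$$

By Lemma 2(ii), the contribution of the sum is at most

$$nD\int_0^{2\mu D}\frac{x\,dx}{\sigma\sqrt{2\pi}}\le\frac{n\mu^2D^3}{\sigma}.$$

Since $256\pi<805$, adding the three contributions gives (16). □

## 5. The Error Bounds

For a bounded box, let

$$Z_t=\max_{u\in\Omega}\{\|u-u^*\|^2-\varphi_t(u)/t\}.$$

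Thus $Z_t$ is the least number such that

$$\|u-u^*\|^2\le\varphi_t(u)/t+Z_t\qquad\text{for all }u\in\Omega. \tag{18}$$

If $F$ were strongly monotone with modulus $3t/2$, Lemma 1(ii) would give $Z_t=0$. The next two theorems say that random problems satisfy the same inequality up to a small defect per component.

**Theorem 2.** *Let $F:R^n\to R^n$ be continuous and monotone. Under Assumption R, in case* (a),

$$EZ_t\le nD^2\,(4000\,\kappa^2\,tD/\sigma+3\delta). \tag{19}$$

*Proof.* In case (a), $\Delta(u)=\|d^-\|^2$. Apply Theorem 1 with $\mu=3t$ to the problem and to its reflection under $u\mapsto-u$. The reflection also satisfies Assumption R and has the same measure function. Let $Y,Y'$ be the two variables (15). Adding the two resulting inequalities gives

$$3t\|d\|^2\le2\varphi_t(u)+t\|d\|^2+Y+Y'.$$

Hence $Z_t\le(Y+Y')/(2t)$, and (16) gives (19). □

For example, if $f_i(x)=e^{-|x|/D}/(2D)$, we may take $\kappa=e^2$ and $\delta=0$. The bound is then linear in $t/\sigma$ and involves no constant of $F$, not even a Lipschitz constant.

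In the linear case no random shift needs to be assumed, because the noise in $q$ already contains one. The following splitting of a Gaussian covariance is familiar in statistical mechanics; see, e.g., [4].

**Lemma 6.** *Assume* (3), *let $D>0$ and $0<\delta\le1$, and put $\Lambda=LD/\sigma$. We can write $q=q'+M\zeta$, where $\zeta\sim N(0,\tau^2I)$ and $\tau=\sigma/(\sqrt2L)$, so that the following holds. Conditionally on an auxiliary vector, $(q',\zeta)$ satisfies Assumption R with $\sigma/\sqrt2$ in place of $\sigma$ and*

$$\kappa=\exp\big(\Lambda^2+4\Lambda\sqrt{\ln(1/\delta)}\big). \tag{20}$$

*The substitution $x=u+\zeta$ turns the problem for $Mu+q$ on $\Omega$ into that for $Mx+q'$ on $\Omega+\zeta$, and preserves $\varphi_t$.*

*Proof.* The matrix $\Sigma=\frac12\sigma^2I-\tau^2MM^T$ is positive semidefinite. Take $\zeta$, $\xi\sim N(0,\frac12\sigma^2I)$ and $\xi'\sim N(0,\Sigma)$ independent, and put $q'=\bar q+\xi+\xi'$. Then $q'+M\zeta$ has the law in (3). We condition on $\xi'$.

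With probability at least $1-\delta$ we have $|\zeta_i|\le\tau\sqrt{2\ln(1/\delta)}$. On $[\zeta_i-D,\zeta_i+D]$ the function $x^2/(2\tau^2)$ varies by at most $(4|\zeta_i|D+D^2)/(2\tau^2)$, which gives (20). The last statement follows from $Mu+q=M(u+\zeta)+q'$. □

With $\Lambda=LD/\sigma$, define

$$\omega(\theta)=6000\,\theta\,\exp\Big(2\Lambda^2+8\Lambda\sqrt{(\ln(1/\theta))_+}\Big). \tag{21}$$

For fixed $\Lambda$, $\omega(\theta)=\theta^{1-o(1)}$ as $\theta\to0$. Also $\omega(2\theta)\le2\omega(\theta)$.

**Theorem 3.** *Let $M$ be positive semidefinite, assume* (3), *and let $\Omega$ be a fixed box with sides in $(0,D]$. Then, for every $t>0$,*

$$EZ_t\le nD^2\,\omega(tD/\sigma). \tag{22}$$

*In particular, for every $\eta>0$,*

$$E\sup\big\{\|u-u^*\|^2\ \big|\ u\text{ solves (1) for some }q-r,\ \|r\|\le\eta\sigma\sqrt n\big\}\le2nD^2\omega(\eta^{2/3}). \tag{23}$$

*Proof.* Put $\theta=tD/\sigma$. For $\theta\ge1$ use $Z_t\le nD^2$. For $\theta<1$ combine Lemma 6, with $\delta=\theta$, and Theorem 2. Since $4000\sqrt2+3<6000$, this gives (22).

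By Lemma 1(iii) and (18), the supremum in (23) is at most $nD^2\eta^2/\theta^2+Z_t$. Choose $\theta=\eta^{2/3}$. □

This proves (4). We turn to (2), where there are no upper faces and the reflection argument is unavailable. For $\Omega=R^n_+$ let

$$S(R,\eta)=\{u\ge0\mid\|u\|\le R\sqrt n,\ \|e_1(u)\|\le\eta\sqrt n\}.$$

This set contains every solution of norm at most $R\sqrt n$. Let $\operatorname{diam}_1$ denote the diameter in $\|\cdot\|_1$, taken to be zero for the empty set.

**Theorem 4.** *Let $M$ be positive semidefinite and assume* (3). *There is a constant $C$, depending only on $L,\sigma,R$, such that, for all $0<\eta\le\frac12$,*

$$\frac1n\,E\operatorname{diam}_1S(R,\eta)\le\frac{C}{\sqrt{\ln(1/\eta)}}. \tag{24}$$

*Proof.* The diameter never exceeds $2Rn$, so we may assume that $\eta$ is small in terms of $L,\sigma,R$. Put $\lambda=(1+L)\eta\le1$ and $R_1=R+2$. Let $T\ge R_1$, to be chosen below, and put $D=6T$. Let $u^+$ be the unique solution on $R^n_+$ for the strongly monotone map

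$$w^+(u)=Mu+q+\lambda(u-T\mathbf 1).$$

The added term pushes the solution upwards. We show that this makes a one-sided estimate sufficient.

Take $u\in S(R,\eta)$, and put $\tilde u=u-e_1(u)$ and $r=(I-M)e_1(u)$. The vectors $\tilde u=(u-w(u))_+$ and $w(\tilde u)-r=(w(u)-u)_+$ are complementary, so $\tilde u$ is a solution for $w-r$. Moreover,

$$\|u-\tilde u\|_1\le\eta n,\qquad\|\tilde u\|+\|r\|/\lambda\le R_1\sqrt n .$$

Let $d=\tilde u-u^+$. The two variational inequalities and monotonicity give $\lambda(T\mathbf 1-u^+)^Td\le r^Td$, that is,

$$T\mathbf 1^Td+\|d\|^2\le(\tilde u+r/\lambda)^Td\le R_1\sqrt n\,\|d\|. \tag{25}$$

Hence $\|d\|\le2T\sqrt n$ and $\|u^+\|\le3T\sqrt n$. Since $\mathbf 1^Td=\|d\|_1-2\|d^-\|_1$, (25) also gives

$$T\|d\|_1+\tfrac12\|d\|^2\le\tfrac12R_1^2n+2T\|d^-\|_1. \tag{26}$$

Let $\Delta=\sum_{u_i^+\le D}(d_i^-)^2$. The components with $u_i^+\le D$ contribute at most $\sqrt{n\Delta}$ to $\|d^-\|_1$. If $u_i^+>D$ and $d_i<0$, then

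$$D|d_i|\le(\tilde u_i+|d_i|)|d_i|\le\tfrac12\tilde u_i^2+\tfrac32d_i^2 .$$

Inserting these estimates into (26), with $2T/D=1/3$, we get

$$\|d\|_1/n\le R_1^2/T+2\sqrt{\Delta/n}. \tag{27}$$

To estimate $\Delta$, apply Lemma 6 to $w^+$, whose matrix has norm at most $L+1$. Then apply Theorem 1 in case (b), with $K$ centred at $0$ and

$$\rho=4T,\qquad t=\lambda,\qquad\mu=\sqrt\lambda,\qquad\delta=T^{-4}.$$

If $\|\zeta\|\le T\sqrt n$, both $u^++\zeta$ and $\tilde u+\zeta$ lie in $K$. The point $\tilde u$ is a solution for $w^+-r^+$, where $r^+=r+\lambda(\tilde u-T\mathbf 1)$ has norm at most $2\lambda T\sqrt n$. By Lemma 1(iii), the measure function of $w^+$ satisfies

$$\varphi_t(\tilde u)+\tfrac t2\|d\|^2\le6\lambda T^2n.$$

So, when $\|\zeta\|\le T\sqrt n$, we have for all $u\in S(R,\eta)$ simultaneously

$$\Delta/n\le W:=6\sqrt\lambda\,T^2+Y/(\mu n).$$

Here $\Lambda=6(L+1)T/\sigma$, so (20) gives $\ln\kappa=O(T^2)$. By (16) there is $C_1\ge1$, depending only on $L$ and $\sigma$, such that

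$$EW\le\sqrt\lambda\,e^{C_1T^2}+36T^{-2}.$$

Choose $T$ by $\lambda=e^{-4C_1T^2}$. Then $T\ge R_1$ for small $\eta$, and $EW\le37T^{-2}$. Finally, $\Pr\{\|\zeta\|>T\sqrt n\}\le\tau^2/T^2$. Since $u^+$ does not depend on $u$, (27) yields

$$\frac1nE\operatorname{diam}_1S(R,\eta)\le2\eta+\frac{2R_1^2+4\sqrt{37}}{T}+\frac{2R\tau^2}{T^2},$$

which implies (24). □

## 6. Convergence

We recall He's method with the scaling $G=\gamma I$; the choice $\gamma=1$ is Algorithm PC. Let $w(u)=Mu+q$ and

$$g(u)=M^Te_\gamma(u)+w(u).$$

Obtain $g_B$ from $g$ by deleting the components for which $u_i$ is at its lower bound and $g_i\ge0$, or at its upper bound and $g_i\le0$. The iteration is

$$u^{(k+1)}=P_\Omega\Big[u^{(k)}-\frac{\varphi_\gamma(u^{(k)})}{\|g_B(u^{(k)})\|^2}\,g_B(u^{(k)})\Big], \tag{28}$$

and it remains stationary at a solution. For $d=u-u^*$,

$$d^Tg_B\ge d^Tg=\varphi_\gamma(u)+(u-e_\gamma(u)-u^*)^Tw^*+d^TMd\ge\varphi_\gamma(u).$$

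Therefore the contraction inequality of [8, Theorem 3] holds on any box:

$$\|u^{(k+1)}-u^*\|^2\le\|u^{(k)}-u^*\|^2-\frac{\varphi_\gamma(u^{(k)})^2}{\|g(u^{(k)})\|^2}. \tag{29}$$

**Theorem 5.** *In the setting of Theorem 3, suppose that $\|Ml+\bar q\|\le R\sqrt n$, where $l$ is the lower corner of $\Omega$. For any $u^{(0)}\in\Omega$, $0<t\le\gamma$ and $k\ge1$,*

$$\frac1nE\|u^{(k)}-u^*\|^2\le D^2\omega(tD/\sigma)+\frac{\gamma^2(8L^2D^2+2R^2+2\sigma^2)}{t^4k}. \tag{30}$$

*Proof.* On $\Omega$ we have $\|g\|\le\Gamma:=2LD\sqrt n+\|Ml+q\|$, and $E\Gamma^2\le n(8L^2D^2+2R^2+2\sigma^2)$. Put $x_k=(\|u^{(k)}-u^*\|^2-Z_t)_+$. By (18) and Lemma 1(iv), $x_k\le\gamma\varphi_\gamma(u^{(k)})/t^2$.

By (29) the sequence $x_k$ is nonincreasing, and, while it is positive,

$$x_{k+1}\le x_k-\frac{t^4}{\gamma^2\Gamma^2}x_k^2 .$$

Taking reciprocals gives $x_k\le\gamma^2\Gamma^2/(t^4k)$. Now use (22). □

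For Algorithm PC, $t=k^{-1/5}$ gives the mean-square error $k^{-1/5+o(1)}$. For a prescribed number $k$ of iterations, the scaling $\gamma=t=k^{-1/3}$ gives $k^{-1/3+o(1)}$. Both rates depend only on $L,D,\sigma,R$.

**Theorem 6.** *In the setting of Theorem 4, suppose that $\|\bar q\|\le R\sqrt n$. Run Algorithm PC on* (2) *from $u^{(0)}=0$, and let $\hat u^{(k)}$ minimize $\varphi_1$ among the first $k\ge2$ iterates. Let $\mathcal A$ be the event that* (2) *has a solution with $\|u^*\|\le R\sqrt n$. Then*

$$\frac1nE\big[\|\hat u^{(k)}-u^*\|_1\,1_{\mathcal A}\big]\le\frac{C(L,\sigma,R)}{\sqrt{\ln k}}.$$

*Proof.* On $\mathcal A$, (29) gives $\|u^{(j)}-u^*\|\le R\sqrt n$ and $\|u^{(j)}\|\le2R\sqrt n$. Since $\|e_1\|\le\|w\|$,

$$\|g(u^{(j)})\|\le\Gamma:=(1+L)(2LR\sqrt n+\|q\|).$$

Summing (29) and using Lemma 1(i), we get $\|e_1(\hat u^{(k)})\|^2\le\Gamma R\sqrt{n/k}$.

Except with probability at most $(R^2+\sigma^2)/\sqrt k$, we have $\|q\|\le k^{1/4}\sqrt n$. Then both $\hat u^{(k)}$ and $u^*$ lie in $S(2R,C'k^{-1/8})$, where $C'=C'(L,R)$, and Theorem 4 applies for large $k$. On the exceptional event, and for bounded $k$, use $\|\hat u^{(k)}-u^*\|_1\le Rn$. □

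On a box, a better rate follows by restarting the extragradient method [9] from its averages, as in [3]. One step is

$$\hat z=P_\Omega[z-w(z)/L],\qquad z'=P_\Omega[z-w(\hat z)/L]. \tag{31}$$

**Algorithm RE** (Restarted Extragradient Method). Take $v^{(0)}\in\Omega$. For $j=1,2,\dots$, make $2^j$ steps (31) from $v^{(j-1)}$, and let $v^{(j)}$ be the average of the $2^j$ points $\hat z$.

**Theorem 7.** *In the setting of Theorem 3,*

$$\frac1nE\|v^{(j)}-u^*\|^2\le D^2\big[2\omega(15\Lambda2^{-j})+8^{-j}\big]. \tag{32}$$

*Thus $k$ matrix-vector products give a mean-square error at most $D^2k^{-1+o(1)}$, where the $o(1)$ depends only on $\Lambda$.*

*Proof.* The two projection inequalities in (31) give, for $v\in\Omega$,

$$\begin{aligned}w(\hat z)^T(\hat z-v)\le{}&\tfrac L2\big(\|z-v\|^2-\|z'-v\|^2\big)\\&+(w(\hat z)-w(z))^T(\hat z-z')-\tfrac L2\big(\|\hat z-z\|^2+\|\hat z-z'\|^2\big).\end{aligned}$$

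The second line is nonpositive; compare [14]. Sum over stage $j$. Since $u\mapsto w(u)^T(u-v)$ is convex,

$$w(v^{(j)})^T(v^{(j)}-v)\le L2^{-j-1}\|v^{(j-1)}-v\|^2 .$$

Take $t=15L2^{-j}$ and $v=v^{(j)}-e_t(v^{(j)})$. Write $m_j=\|v^{(j)}-u^*\|^2$ and $x=\varphi_t(v^{(j)})/t$. By Lemma 1(i), $\|v^{(j-1)}-v\|^2\le3(m_{j-1}+m_j+x)$. Hence $x\le(m_{j-1}+m_j+x)/10$, that is, $x\le(m_{j-1}+m_j)/9$. Now (18) gives

$$m_j\le\tfrac18m_{j-1}+\tfrac98Z_t .$$

Induction, using (22), $m_0\le nD^2$ and $\omega(2\theta)\le2\omega(\theta)$, proves (32). □

## 7. Application to Convex Quadratic Programming

Let $Q$ be symmetric positive semidefinite. The optimality conditions of

$$\min\{\tfrac12x^TQx+c^Tx\mid Ax\ge b,\ x\ge0\} \tag{33}$$

form problem (2) for the primal-dual vector, with

$$M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix},\qquad\|M\|\le\|Q\|+\|A\|.$$

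Theorems 4 and 6 therefore apply when the entries of $b$ and $c$ carry independent Gaussian noise of variance $\sigma^2$. The matrices are not perturbed, and no rank or strong convexity assumption is needed.

The same $M$ and $q$, on the box $[l,h]\times\prod_j[0,\pi_j]$, describe the penalized problem

$$\min\Big\{\tfrac12x^TQx+c^Tx+\sum_j\pi_j\big((b-Ax)_j\big)_+\ \Big|\ l\le x\le h\Big\}. \tag{34}$$

Suppose that all $h_i-l_i$ and $\pi_j$ lie in $(0,D]$. By Theorem 7, the primal-dual solution is found with expected mean-square error $\epsilon D^2$ in $\epsilon^{-1-o(1)}$ matrix-vector products. This number depends only on $\epsilon$ and $\Lambda$. For fixed values of these two parameters the work is linear in the size of the data, whether the matrices are sparse or dense.

## 8. Sharpness

In all the examples $\bar q=0$. Let $\Pi_m=I-\mathbf 1\mathbf 1^T/m$, an $m\times m$ matrix of norm at most one.

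**Example 1** (the exponents). Let $M=0$, $\Omega=[0,1]^n$ and $\theta=t/\sigma\le1$. Obtain $u$ from $u^*$ by moving each component with $|q_i|\le t/2$ to the opposite end of its interval. Each such component contributes $1-q_i^2/t^2\ge3/4$ to $\|u-u^*\|^2-\varphi_t(u)/t$. Hence $EZ_t\ge n\theta/4$.

The point $u$ is a solution for $q-r$, where $r_i=q_i$ on the moved components and $r_i=0$ elsewhere. With probability tending to one as $n\to\infty$, we have $\|u-u^*\|^2\ge n\theta/3$ and $\|r\|\le\theta^{3/2}\sigma\sqrt n$. So the exponents in (22) and (23) cannot be raised.

**Example 2** (the exponential factor). Let $M=\Pi_n$, $\Omega=[-\frac12,\frac12]^n$ and $\sigma\le\frac14$, so that $\Lambda=1/\sigma$. For $c=\pm\frac14$ put $u^c=P_\Omega[c\mathbf 1-q]$. This point is a solution for $q-r$ with $r=(c-\mathbf 1^Tu^c/n)\mathbf 1$. We have

$$E(|q_i|-\tfrac14)_+<\sigma e^{-\Lambda^2/32},\qquad\Pr\{|q_i|\le\tfrac14\}>\tfrac23 .$$

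By the law of large numbers, with probability tending to one, both residuals are at most $\sigma e^{-\Lambda^2/32}\sqrt n$, and $\|u^{1/4}-u^{-1/4}\|^2\ge n/6$. One of the two points then has $\|u^c-u^*\|^2\ge n/24$. Lemma 1(iii) gives

$$Z_t\ge n/48\qquad\text{at}\qquad t/\sigma=7e^{-\Lambda^2/32}.$$

Thus any bound of the form (22) must contain a factor exponential in $\Lambda^2$.

**Example 3** (the rate on the orthant). Let $\sigma=1$, $T\ge2$, $m=\lfloor n/T^2\rfloor$ and $M=\operatorname{diag}(\Pi_m,I)$. For $c\in\{T,2T\}$ put $u_i^c=(c-q_i)_+$ for $i\le m$, and $u_i^c=(-q_i)_+$ otherwise. As in Example 2, $u^c$ is a solution for $q-r$, where $r$ is constant on the first block and zero elsewhere. The absolute value of this constant tends to $E(q_1-c)_+<e^{-T^2/2}$.

By Lemma 1, $\|e_1(u^c)\|\le\|r\|$. With probability tending to one, both points lie in $S(3,\eta)$ for $\eta=e^{-T^2/2}$, and

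$$\frac1n\|u^{2T}-u^T\|_1\ge\frac1{2T}=\frac1{\sqrt{8\ln(1/\eta)}}.$$

Here the superscripts are the values of $c$. So (24) is sharp up to its constant.

**Example 4** (unrestricted variables). Let $\Omega=R^n$, $\sigma=1$ and $M=\Pi_n+n^{-3/2}\mathbf 1\mathbf 1^T$. Then $E\|u^*\|^2<2n$. The point $u^*+\mathbf 1$ has error one in every component, although its residual per component is $n^{-1/2}$. Thus Theorem 4 does not extend to problems with unrestricted variables. The inequality constraints are what make a dimension-free bound possible.

## 9. Relationship to Other Probabilistic Analyses

Model (3) belongs to smoothed analysis [18]. For first-order methods, Anagnostides and Sandholm [2] prove an error bound and linear convergence for matrix games whose whole payoff matrix is perturbed. Xiong [20] analyses the restarted primal-dual hybrid gradient method on linear programs with independent sub-Gaussian matrix entries. Their bounds grow polynomially with the dimension and logarithmically with the accuracy. Theorems 3–7 concern the complementary regime: the accuracy per component is fixed, the matrix is arbitrary, and the dimension does not enter.

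Agreement on most components between near-optimal and optimal solutions is related to Aldous's asymptotic essential uniqueness for the random assignment problem [1]. Bayati and Montanari [5] prove mean-square convergence of an iterative method to the LASSO solution, in the large-dimensional limit, for Gaussian matrices. Those results concern particular random ensembles. We know of no published bound on the distance to the solution that is uniform over all dimensions and all positive semidefinite matrices of bounded norm.

## 10. Conclusions

Gaussian noise in $q$ turns a small residual into a small average error for every monotone linear complementarity problem on a bounded box. The same is true on the orthant, for points of bounded root-mean-square size. The dimension and the conditioning of $M$ play no role, and the dependence on the residual is determined up to a subpolynomial factor on the box and up to a constant on the orthant.

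The constants are far too large to predict iteration counts, and the test distribution in [8] is not Gaussian. Our theorems therefore establish the general phenomenon suggested by those experiments, without accounting for the numbers observed. Section 8 proves sharpness of the error bounds only. Whether some method improves on the rate $k^{-1+o(1)}$ of Theorem 7 remains open.
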